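# Vertex Discovery in Polynomial Time per Skill: Exact Enumeration, Skill Budgets, and Hardness for Unsupervised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of skills contains an optimal policy for every downstream reward exactly when it covers the vertices of the polytope of feasible state distributions. Yang et al. (2024) showed that their PWSEP procedure finds one new vertex per iteration, provided each iteration globally maximizes a Wasserstein distance. We show that this maximization is NP-hard, even to approximate, and that it can be avoided. For every finite discounted MDP and every initial distribution, we list exactly one skill per vertex, using polynomial time per skill and polynomial memory. We then treat a limited budget. For every $k$, in time polynomial in $k$ and the size of the MDP, we find at most $k$ skills that compete with the best $k$ skills in worst-case regret. Up to logarithms, the approximation factor is a polynomial in the number of states and the horizon, independent of $k$ and of the number of actions. The guarantee extends to dynamics known only through samples.

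## 1 Introduction

Unsupervised reinforcement learning prepares an agent for tasks whose rewards are not yet known. One approach is to learn a set of policies, called skills, and to select one of them when a reward arrives. Its success depends on how well the skills cover the possible tasks and on how expensive they are to find.

Eysenbach et al. (2022) made the first question geometric. The feasible state distributions form a polytope $\mathcal C$, and a complete skill set must contain its vertex set $\mathcal V$. They called the task of finding such a set *vertex discovery*, showed that mutual information objectives do not solve it, and noted that they knew no tractable algorithm for it. Yang et al. (2024, Theorem 3.5) proposed PWSEP, which repeatedly adds the skill farthest in Wasserstein distance from the convex hull of the earlier skills. With suitable tie-breaking, it finds all vertices in $|\mathcal V|$ iterations.

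That theorem leaves two issues open. Each iteration maximizes a convex function over $\mathcal C$, and the cost of doing so is not bounded. Also, $|\mathcal V|$ can be exponential in the number of states, and the theorem gives no guarantee to an agent that can store only $k<|\mathcal V|$ skills.

We address both issues by describing a task through its optimal value function. In these coordinates, the optimality of an action is a linear condition that does not depend on the actions chosen elsewhere. A skill can therefore be built one state at a time, on only the states it visits.

Our contributions are:

1. We solve vertex discovery with exactly $|\mathcal V|$ skills and at most $|\mathcal S||\mathcal A|$ small linear programs per skill, for every initial distribution (Theorem 3.1).
2. We give an approximation algorithm for every budget $k$ (Theorem 3.2), and a version that uses only samples (Corollary 3.4). To our knowledge, this is the first polynomial-time algorithm that keeps the budget and has regret nearly linear in the optimum.
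3. We show that the PWSEP objective and the optimal $k$-skill regret are NP-hard to approximate within a factor almost linear in the horizon (Theorem 3.5).

Appendix A summarizes the algorithms, and Appendices B–F contain the proofs.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,p_0,\gamma)$ be a reward-free MDP with $n\ge2$ states, at most $m$ actions per state, and $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. All data are rational, and running times count bit operations. Distributions are row vectors, and $P_{sa}$ is the next-state distribution of action $a$ at $s$. We merge actions that have the same row at a state.

For a stationary policy $\pi$ with transition matrix $P_\pi$, write
$$G_\pi=(I-\gamma P_\pi)^{-1},\qquad w_\pi=p_0G_\pi,\qquad p^\pi=w_\pi/H .$$
The set $\mathcal C$ of all state distributions $p^\pi$ is the convex hull of those of the deterministic policies (Puterman, 1994). Policies are deterministic unless stated otherwise. Inequalities and absolute values of vectors are entrywise.

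### 2.1 Skill sets and their regret

For a reward $r\in\mathbb R^n$ and a point $p\in\mathcal C$, let
$$h(r)=\max_{p'\in\mathcal C}p'\cdot r,\qquad \ell_r(p)=h(r)-p\cdot r .$$
We identify a skill with its state distribution, so $\ell_r(\pi)=\ell_r(p^\pi)$. The worst-case regret of a finite skill set $\mathcal Z$ is
$$\operatorname{Reg}(\mathcal Z)=\max_{r\in[0,1]^n}\ \min_{z\in\mathcal Z}\ell_r(z)=\max_{p\in\mathcal C}\ \min_{q\in\operatorname{conv}\mathcal Z}\tfrac12\|p-q\|_1. \tag{1}$$
The second equality is the minimax theorem. The last expression is the value of the PWSEP maximization when transport between distinct states costs 1.

Let $\mathrm{opt}_k$ be the least regret of a set of at most $k$ skills. Let $N(\eta)$ be the least size of a skill set with regret at most $\eta$. Both benchmarks allow stochastic skills, and $N(\eta)\le N(0)=|\mathcal V|$.

### 2.2 Value coordinates

For $V\in\mathbb R^n$, define
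$$r_V(s)=H\Big(V(s)-\gamma\max_aP_{sa}V\Big),\qquad \Delta_V(s,a)=\gamma\Big(\max_bP_{sb}V-P_{sa}V\Big)\ge0 .$$
The Bellman equation has a unique solution, so $V\mapsto r_V$ is a continuous bijection, and $\|V\|_\infty\le\|r_V\|_\infty$. An action is *greedy* if its gap $\Delta_V$ is zero. We abbreviate $\Delta_V(s,\pi(s))$ to $\Delta_V(s,\pi)$.

Multiplying $(I-\gamma P_\pi)V=r_V/H+\Delta_V(\cdot,\pi)$ by $\nu G_\pi$, for a row vector $\nu\geq0$, gives
$$\nu V-\tfrac1H\,\nu G_\pi r_V=\sum_s(\nu G_\pi)(s)\,\Delta_V(s,\pi). \tag{2}$$
A greedy policy makes the right side zero. Taking $\nu=p_0$ therefore gives the performance difference identity (Kakade & Langford, 2002):
$$\ell_{r_V}(\pi)=\sum_sw_\pi(s)\,\Delta_V(s,\pi). \tag{3}$$

## 3 Theoretical results

Informally, we show three things:

1. A complete skill set can be found at polynomial cost per skill.
2. If a few skills are nearly complete, then equally few nearly complete skills can be found efficiently, however many vertices there are.
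3. Measuring the remaining regret accurately is intractable.

### 3.1 How to discover every vertex in polynomial time per skill

A *partial policy* $\sigma$ assigns actions on a set $U\subseteq\mathcal S$. It is *feasible* if some $V$, called a witness, satisfies
$$(P_{s\sigma(s)}-P_{sb})V\ge1\qquad\text{for all }s\in U,\ b\ne\sigma(s). \tag{4}$$
Its *frontier* consists of the states outside $U$ that lie in the support of $p_0$ or of some $P_{s\sigma(s)}$ with $s\in U$.

**Algorithm 1 (Value Tree Search).** Start from the empty partial policy. At $\sigma$:

1. If the frontier is empty, output $\sigma$, completed arbitrarily, together with $r_V$ for a witness $V$.
2. Otherwise let $s$ be the frontier state of lowest index. Recurse on each feasible extension of $\sigma$ by an action at $s$.

**Theorem 3.1.** *Algorithm 1 outputs exactly $|\mathcal V|$ skills, one at each vertex of $\mathcal C$. Each comes with a reward whose unique maximizer over $\mathcal C$ is that vertex. Before the first output and between consecutive outputs, the algorithm solves at most $nm$ linear programs, each with $n$ variables and at most $nm$ constraints. It uses polynomial memory.*

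**Remark 3.1.1.** The search never reads $\gamma$, and it reads only the support of $p_0$. The same skills thus solve vertex discovery for all discount factors and all initial distributions with that support.

**Remark 3.1.2.** Branching only on visited states is essential. Suppose the initial state chooses one of $d$ states, each of which chooses between two absorbing states of its own. Then $|\mathcal V|=2d$. However, each of the $d2^d$ policies is, for some reward, the only policy optimal from every state. Giving $p_0$ full support, by however small a perturbation, raises the number of vertices to $d2^d$.

### 3.2 How to spend a budget of $k$ skills

For a sufficiently large absolute constant $C$, let
$$\alpha(\eta)=C\,n^{20}H^8\log^9(2n/\eta).$$

**Theorem 3.2.** *There are deterministic algorithms with the following guarantees for every MDP.*

*(a) Given $\eta\in(0,1]$, output a set $\mathcal Z$ of deterministic skills with*
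$$|\mathcal Z|\le N(\eta),\qquad\operatorname{Reg}(\mathcal Z)\le\alpha(\eta)\,\eta,$$
*in time polynomial in the input length and $N(\eta)$.*

*(b) Given $k\geq1$, output a set $\mathcal Z$ of deterministic skills with*
$$|\mathcal Z|\le k,\qquad\operatorname{Reg}(\mathcal Z)\le\alpha(\mathrm{opt}_k)\,\mathrm{opt}_k,$$
*in time polynomial in the input length and $k$. If $\mathrm{opt}_k=0$, the regret is zero.*

The proof has two parts. The first is a tractable replacement for the PWSEP maximization.

**Proposition 3.3.** *Given a nonempty list $B$ of deterministic policies and an integer $L\ge1$, one can do one of the following in time polynomial in the input length and $L$:*

- *find $r\in[0,1]^n$ with $\ell_r(\pi)\ge 2^{-L}/(10^7n^{12}H^7L^2)$ for all $\pi\in B$;*
- *correctly report that $\operatorname{Reg}(B)\le10nHL\,2^{-L}$.*

The second part chooses the skill to add for a badly served reward. We first combine that reward with compatible earlier rewards, and then optimize the sum. This lets us charge the new skill to a member of an unknown optimal set, with each member charged only $O(n\log(2n/\eta))$ times. A final pass reduces the list to $N(\eta)$ skills.

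**Remark 3.2.1.** If transport costs between distinct states lie in $[c_{\min},c_{\max}]$, the Wasserstein distance lies between $c_{\min}$ and $c_{\max}$ times total variation. The guarantee transfers to that PWSEP objective with an extra factor $c_{\max}/c_{\min}$.

### 3.3 Skill learning from samples

Sampling noise can create many spurious vertices. Theorem 3.2 is insensitive to them.

**Corollary 3.4.** *Suppose $p_0$ and $\gamma$ are known and transitions can be sampled at every state-action pair. Let $0<\eta\le1/3$. From $O\big(H^2(n+\log(nm/\rho))/\eta^2\big)$ samples per pair, one can find, with probability at least $1-\rho$, at most $N(\eta)\le|\mathcal V|$ skills with regret $O(\alpha(\eta)\eta)$. On this event the time is polynomial in $N(\eta)$ and the input length, samples included. Here $N$, $\mathcal V$ and the regret refer to the true MDP.*

### 3.4 Why the PWSEP maximization has to be replaced

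**Theorem 3.5.** *Fix $c\ge1$. It is NP-hard to approximate either of the following within a factor $n^cH^{1-1/c}$, even when $H$ is polynomially bounded in $n$:*

1. *the PWSEP value (1) of a given set of at most $n$ vertex skills;*
2. *the value $\mathrm{opt}_k$ for a given $k\le n$.*

The algorithm of Theorem 3.2(b) also determines $\mathrm{opt}_k$ within a factor $O(\alpha)$. For that task, some polynomial dependence on the horizon is therefore necessary unless P = NP.

## 4 Related Work

The closest work is Yang et al. (2024). Theorem 3.1 keeps their optimal skill count and removes the global maximization. Theorem 3.2 extends the guarantee from $k=|\mathcal V|$ to every $k$. SFOLS (Alegre et al., 2022) finds a complete set by examining corner weights, which can be far more numerous than the vertices. Ji et al. (2026) collect vertices by optimizing random rewards.

In reward-uncertain planning, Regan & Boutilier (2010) search for missing policies with linear programs that test local changes. Oh & Kim (2011) traverse the reward regions on which a policy is optimal from every state. Li et al. (2024) traverse a Pareto front, assuming $p_0>0$. We regard output-polynomial enumeration as known when $p_0$ has full support. In that case (4) describes the vertices of the Minkowski sum $\sum_s\operatorname{conv}\{P_{sa}\}_a$, which Fukuda (2004) also enumerates. What Theorem 3.1 adds is a bound in terms of $|\mathcal V|$ when skills can avoid states (Remark 3.1.2).

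For layered planning graphs with general linear features, Yukun Yang (2026) finds all $v$ vertices in $2^{O(v)}$ times polynomial time, and proves that verifying coverage by a menu of first actions is coNP-complete. Our algorithms rely on every state having its own reward coordinate, as in the definition of vertex discovery. Theorem 3.5 is in the spirit of that hardness result and of the containment results of Freund & Orlin (1985).

For limited budgets, Regan & Boutilier (2011) give anytime error bounds. Zahavy et al. (2021) and Mutti et al. (2022) construct policy sets under different criteria. For an explicit point set of unit diameter that $k$ points approximate within $\eta$, Blum et al. (2016) find $O(k/\eta^{2/3})$ points with Euclidean error $O(\eta^{1/3})$. Bhattacharyya et al. (2023) learn a $k$-vertex polytope to relative error $\eta$ from $k^{O(1/\eta^2)}$ optimization queries. Our error carries a factor depending on the dimension, which theirs does not. In exchange we keep $k$ points, nearly linear error and polynomial time.

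Several of our tools are borrowed:

- Algorithm 1 is backtracking with an extension test (Read & Tarjan, 1975).
- The test of Proposition 3.3 is a witness program in the style of Regan & Boutilier (2010). Its thresholds resemble the push method of Andersen et al. (2006).
- Its analysis linearizes a logarithmic penalty, as in Candès et al. (2008).
- Lemma D.1 is the eluder dimension bound for linear functions (Russo & Van Roy, 2013).
- The final pass uses barycentric spanners (Awerbuch & Kleinberg, 2008).

## 5 Conclusion

Vertex discovery can be solved in polynomial time per skill in every finite discounted MDP. With a smaller budget, the best achievable regret can be approximated without exceeding the budget, and without listing the vertices.

These results are tabular. The exponents in $\alpha$ are large, so Theorem 3.2(b) is informative only when $\mathrm{opt}_k$ is below a small inverse polynomial. Theorem 3.5 does not match those exponents, and their correct values remain open.

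## A Summary of the algorithms

| Method | Skills | Regret | Computation |
|---|---|---|---|
| PWSEP (Yang et al., 2024) | $\lvert\mathcal V\rvert$ | $0$ | one call to an NP-hard problem per skill |
| Theorem 3.1 | $\lvert\mathcal V\rvert$ | $0$ | at most $nm$ linear programs per skill |
| Theorem 3.2(b) | at most $k$, for any $k$ | at most $\alpha\cdot\mathrm{opt}_k$ | polynomial in the input and $k$ |

## B Proof for Theorem 3.1

Call $V$ *generic* if every state has a unique greedy action. The rows at a state are distinct, so the generic vectors contain the complement of finitely many hyperplanes and are dense. By scaling, (4) is feasible exactly when it is feasible with $>0$ in place of $\ge1$.

**Every branch ends in an output.** Let $\sigma$ be feasible with a nonempty frontier. The strict system defines a nonempty open set, which contains a generic $V$. The greedy action of $V$ at the next state gives a feasible extension.

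**Outputs are distinct vertices.** Let $\sigma$ be an output with domain $U$ and witness $V$. Its frontier is empty, so no completion of $\sigma$ leaves $U$. All completions have the same state distribution $p^\sigma$, which is optimal for $r_V$ by (3).

Suppose a policy $\pi$ disagrees with $\sigma$ on $U$. Let $s$ be the first state of disagreement, in the order of assignment. Each assigned state lies in the support of $p_0$ or is a possible successor of an earlier one, so $w_\pi(s)>0$. Also $\Delta_V(s,\pi)>0$ by (4). Hence $\ell_{r_V}(\pi)>0$ by (3).

Thus $p^\sigma$ is the unique maximizer of $r_V$ among the state distributions of deterministic policies, and therefore over $\mathcal C$. In particular it is a vertex. Any other output disagrees with $\sigma$ where their branches split, so it has a different state distribution.

**Every vertex is output.** The rewards uniquely maximized at a vertex $v$ form a nonempty open set. Its preimage under $V\mapsto r_V$ is nonempty and open, so it contains a generic $V$. Following the greedy actions of $V$ gives a branch of the search. Its output is optimal for $r_V$ by (3), and so equals $v$.

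**Cost.** On entering a node, solve the at most $m$ programs for its children and store the results. The depth is at most $n$ and every leaf is an output. Depth-first search therefore enters at most $n$ new internal nodes before each output. It stores only the current branch and the children of its nodes. ∎

## C Proof for Proposition 3.3

Set
$$\xi=2^{-L},\quad K=4n^2L,\quad\varepsilon=\frac1{160n^3H^2K},\quad\kappa=\frac{\varepsilon^2\xi}{H},\quad\delta=\frac{\kappa}{10n^2H}.$$
We may assume $n\xi\le1$, since otherwise the claimed bound on $\operatorname{Reg}(B)$ is trivial.

### C.1 Schedules

For $U\subseteq\mathcal S$, let $P^U_\pi$ be $P_\pi$ with the rows outside $U$ set to zero, and let
$$f^U_\pi=p_0(I-\gamma P^U_\pi)^{-1}.$$
This counts discounted visits up to and including the first state outside $U$. It is nondecreasing in $U$ and at most $w_\pi$. Write $f|_U$ for $f$ with its entries outside $U$ set to zero. From $f^U_\pi=p_0+\gamma (f^U_\pi|_U)P_\pi$ we get
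$$w_\pi-f_\pi^U|_U=(f_\pi^U|_{\mathcal S\setminus U})\,G_\pi. \tag{5}$$

Fix $\pi$ and $\theta\in[1,2]$. Let $U_0=\emptyset$, and for $\tau=1,\dots,nL$ let
$$\lambda_\tau=2^{-\lceil\tau/n\rceil},\qquad U_\tau=U_{\tau-1}\cup\{t:f^{U_{\tau-1}}_\pi(t)\ge\theta\lambda_\tau\}.$$
List the states of $U_{nL}$ as $s_1,\dots,s_J$ by round of entry, breaking ties by index. If $s_i$ enters in round $\tau$, give it weight $\omega_i=\lambda_\tau$. We call this weighted list the *schedule* of $(\pi,\theta)$.

**Lemma C.1.**

1. *$\omega_i\le w_\pi(s_i)$ for all $i$.*
2. *If $t\notin U_{\tau-1}$, then $w_\pi(t)\le4nH\lambda_\tau$.*
3. *For $U=U_{nL}$, the vector $w_\pi-f^U_\pi|_U$ is nonnegative with total mass at most $2nH\xi$.*

*Proof.* Part 1 follows from $f^U_\pi\le w_\pi$ and $\theta\ge1$.

Let $U=U_{nl}$ with $0\le l\le L$. We claim $f^U_\pi(t)\le2^{1-l}$ for all $t\notin U$. For $l=0$ this says $p_0(t)\le2$. For $l\ge1$, consider the $n$ rounds with $\lambda_\tau=2^{-l}$. If each adds a state, then $U=\mathcal S$. Otherwise one of them adds nothing, so the later ones add nothing, and every state outside $U$ is below the threshold.

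By (5), $w_\pi-f^U_\pi|_U$ is nonnegative with mass at most $2nH2^{-l}$. Taking $l=\lceil\tau/n\rceil-1$ gives part 2, and taking $l=L$ gives part 3. ∎

### C.2 The test

Range over all $\pi\in B$, all $\theta\in\{1+i/K:0\le i\le K\}$, all positions $j$ in the schedule of $(\pi,\theta)$, and all actions $a$ at $s_j$. Let $\sigma$ be $\pi$ with its action at $s_j$ replaced by $a$. Look for $V\in[0,1]^n$ with
$$\gamma\sum_{i\le j}\min\{\omega_i,w_{\pi'}(s_i)\}\,\big(P_{s_i\sigma(s_i)}-P_{s_i\pi'(s_i)}\big)V\ \ge\ \delta\qquad\text{for all }\pi'\in B. \tag{6}$$
There are at most $|B|(K+1)nm$ such linear programs. The left side of (6) equals
$$\sum_{i\le j}\min\{\omega_i,w_{\pi'}(s_i)\}\big(\Delta_V(s_i,\pi')-\Delta_V(s_i,\sigma)\big), \tag{7}$$
which is at most $\ell_{r_V}(\pi')$ by (3).

If some program is feasible, take a basic solution $V$ and return $r=(r_V+H\mathbf 1)/(2H)\in[0,1]^n$. Every $\pi'\in B$ then has
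$$\ell_r(\pi')\ge\frac\delta{2H}=\frac{\xi}{20\cdot640^2\,n^{12}H^7L^2}\ge\frac\xi{10^7n^{12}H^7L^2}.$$
It remains to show that $\operatorname{Reg}(B)\le10nHL\xi$ when all the programs are infeasible.

### C.3 A nearby task with stable flows

Nearly optimal policies for one reward may visit very different states. The next lemma modifies the reward, at small cost, so that nearly greedy policies have nearly the same flows. It is used only in the analysis.

**Lemma C.2.** *For each $r\in[0,1]^n$ there are $V\in[-1,1]^n$, a policy $\pi^*$ greedy for $V$ at every state, and a vector $x$ with $w_{\pi^*}\le x\le w_{\pi^*}+nH\xi\mathbf1$, with the following properties.*

*(a) $r_V\le r$ and $h(r_V)\ge h(r)-5nL\xi$.*

*(b) Call $\pi$ safe at $s$ if $x(s)\Delta_V(s,\pi)\le\kappa$. If $\pi$ is safe at every state of $U$, then*
$$f^U_\pi\le2x,\qquad|f^U_\pi-f^U_{\pi^*}|\le32n^2H\varepsilon\,x .$$

*Proof.* Let $\nu=p_0+\xi\mathbf1$ and $x_\pi=\nu G_\pi$. The entries of $x_\pi$ lie in $[\xi,2H]$. Choose a deterministic policy $\pi^*$ maximizing
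$$x_\pi\cdot r-\xi\sum_t\ln x_\pi(t),$$
and put $x=x_{\pi^*}$. This $x$ satisfies the stated bounds. Define $V$ by $r_V(t)=r(t)-\xi/x(t)$. Then $r_V\le r$ and $\|V\|_\infty\le\|r_V\|_\infty\le1$.

For any $\pi$, put $u_t=x_\pi(t)/x(t)$. The choice of $\pi^*$ and the inequality $\ln u\le2(\sqrt u-1)$ give
$$(x-x_\pi)\cdot r_V\ge\xi\sum_t(u_t-1-\ln u_t)\ge\xi\sum_t(\sqrt{u_t}-1)^2 .$$
So $\pi^*$ maximizes $x_\pi\cdot r_V$. By (2) and $x>0$, it is greedy at every state. Applying (2) again,
$$\sum_sx_\pi(s)\Delta_V(s,\pi)\ge\frac\xi H\sum_t(\sqrt{u_t}-1)^2. \tag{8}$$

*Part (a).* Comparing $\pi^*$ with an optimal policy for $r$ gives
$$p^{\pi^*}\cdot r+n\xi\ \ge\ \frac{x\cdot r}H\ \ge\ h(r)-\frac{n\xi}H\ln\frac{2H}\xi\ \ge\ h(r)-n\xi(L+2).$$
Since $p^{\pi^*}\le x$, we also have $h(r_V)\ge p^{\pi^*}\cdot r_V\ge p^{\pi^*}\cdot r-n\xi$. The total loss is at most $n\xi(L+4)\le5nL\xi$.

*Part (b), one state.* Suppose $x(s)\Delta_V(s,a)\le\kappa$, and let $\pi$ be $\pi^*$ with its action at $s$ replaced by $a$. The left side of (8) is at most $u_s\kappa$, so $|\sqrt{u_t}-1|\le\varepsilon\sqrt{u_s}$ for all $t$. Since $\varepsilon\le1/4$, the case $t=s$ gives $\sqrt{u_s}\in[4/5,4/3]$. Hence $u_s\ge1/2$ and $|x_\pi-x|\le4\varepsilon x$.

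The flow equations $x_\pi(I-\gamma P_\pi)=\nu=x(I-\gamma P_{\pi^*})$ give
$$\gamma x_\pi(s)\,(P_{sa}-P_{s\pi^*(s)})=(x_\pi-x)(I-\gamma P_{\pi^*}).$$
As $\gamma xP_{\pi^*}\le x$, the right side is at most $8\varepsilon x$ in absolute value. Therefore
$$\gamma x(s)\,|P_{sa}-P_{s\pi^*(s)}|\le16\varepsilon x. \tag{9}$$

*Part (b), all of $U$.* Write $G=G_{\pi^*}$. Let $F(s,s')$ be the expectation of $\gamma^\tau$, where $\tau$ is the hitting time of $s'$ from $s$ under $\pi^*$. The strong Markov property gives $G(s,s')\le HF(s,s')$ and $F(s,s')G(s',t)\le G(s,t)$. Summing over $s'$ yields $G^2\le nHG$, so $xG\le nHx$.

Now let $\pi$ be safe on $U$, and put $c=\max_tf^U_\pi(t)/x(t)$. We have
$$f^U_\pi-f^U_{\pi^*}=\gamma f^U_\pi(P^U_\pi-P^U_{\pi^*})(I-\gamma P^U_{\pi^*})^{-1}.$$
By (9), its absolute value is at most $16cn\varepsilon\,xG\le16cn^2H\varepsilon\,x$. Since $f^U_{\pi^*}\le x$ and $16n^2H\varepsilon\le1/2$, we get $c\le1+c/2$. Thus $c\le2$, which proves both bounds. ∎

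### C.4 If every program is infeasible

Fix $r\in[0,1]^n$, and take $V,\pi^*,x$ from Lemma C.2. The sets $U_\tau$ below are those of $\pi^*$.

**Step 1: choose a stable threshold.** By induction on $\tau$, each $U_\tau$ can only shrink as $\theta$ grows. The sum $\sum_\tau|U_\tau|$ takes at most $n^2L+1$ values. There are $2n^2L+1$ grid points $1+i/K$ with $i$ even, so two consecutive ones give the same sum, and hence the same sets. Let $\theta$ be their midpoint, and let $(s_i,\omega_i)_{i\le J}$ be the schedule of $(\pi^*,\theta)$.

For each $t\notin U_{\tau-1}$, the number $f^{U_{\tau-1}}_{\pi^*}(t)$ is then either at least $(\theta+1/K)\lambda_\tau$ or less than $(\theta-1/K)\lambda_\tau$. By Lemma C.1(2) and $\xi\le\lambda_\tau$, we also have
$$x(t)\le5nH\lambda_\tau. \tag{10}$$
If $\pi$ is safe on $U_{\tau-1}$, Lemma C.2(b) gives
$$|f^{U_{\tau-1}}_\pi(t)-f^{U_{\tau-1}}_{\pi^*}(t)|\le160n^3H^2\varepsilon\lambda_\tau=\lambda_\tau/K .$$
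By induction, such a $\pi$ has the same sets $U_0,\dots,U_\tau$ as $\pi^*$ at threshold $\theta$. With Lemma C.1(1) and (10), this gives two facts.

- **(F1)** If $\pi$ is safe at $s_1,\dots,s_{j-1}$, its schedule begins with $(s_i,\omega_i)_{i\le j}$. In particular $w_\pi(s_j)\ge\omega_j$.
- **(F2)** If $\omega_i\Delta_V(s_i,\pi)\le2n\delta$, then $\pi$ is safe at $s_i$, because $5nH\cdot2n\delta=\kappa$.

**Step 2: follow the schedule inside $B$.** We show that for each $j\le J$ some $\pi_j\in B$ satisfies
$$\sum_{i\le j}\omega_i\Delta_V(s_i,\pi_j)\le2j\delta. \tag{11}$$
For $j=0$, any member of $B$ works. Given $\pi_{j-1}$, facts (F2) and (F1) show that its schedule begins with $(s_i,\omega_i)_{i\le j}$.

The program for $(\pi_{j-1},\theta,j,\pi^*(s_j))$ is infeasible. So $(V+\mathbf1)/2$ violates (6) for some $\pi'\in B$. Use (7), the induction hypothesis and $\Delta_V(s_j,\pi^*)=0$ to get
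$$\sum_{i\le j}\min\{\omega_i,w_{\pi'}(s_i)\}\,\Delta_V(s_i,\pi')\le2(j-1)\delta+2\delta=2j\delta .$$
Now go through $i=1,\dots,j$. If $\pi'$ is safe at $s_1,\dots,s_{i-1}$, the $i$th minimum equals $\omega_i$ by (F1). Then $\pi'$ is safe at $s_i$ by (F2). Hence every minimum equals $\omega_i$, and $\pi_j=\pi'$ satisfies (11).

**Step 3: bound the regret.** The policy $\pi=\pi_J$ is safe on $U=U_{nL}$, so by Step 1 its own final set is $U$. Combine (3), Lemma C.1(3), $f^U_\pi\le2x$ and $\Delta_V\le2$:
$$\ell_{r_V}(\pi)\le2n\kappa+4nH\xi\le5nH\xi .$$
By Lemma C.2(a),
$$p^\pi\cdot r\ge p^\pi\cdot r_V\ge h(r)-5nL\xi-5nH\xi\ge h(r)-10nHL\xi .$$
Since $r$ was arbitrary, the proposition follows. ∎

## D Proof for Theorem 3.2

Let $T$ be the least integer $T\ge3$ with $2^T>(1+T/\eta^2)^n$. Then $T=O(n\log(2n/\eta))$. Fix a set $Y\subseteq\mathcal C$ with $|Y|=N(\eta)$ and $\operatorname{Reg}(Y)\le\eta$. The algorithm does not know $Y$.

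### D.1 Refining a reward

**Lemma D.1.** *Let $\beta\ge\eta$. There are no rewards $q_1,\dots,q_T\in[0,1]^n$ and differences of distributions $v_1,\dots,v_T$ such that, for every $i$,*
$$|q_j\cdot v_i|\le\beta\quad\text{for all } j<i,\qquad|q_i\cdot v_i|\ge(T-1)\beta .$$

*Proof.* Suppose they exist, and let $\Sigma_i=\beta^2I+\sum_{j<i}q_jq_j^\top$. Since $\|v_i\|_2^2\le2$,
$$v_i\Sigma_iv_i^\top\le(T+1)\beta^2\le(T-1)^2\beta^2.$$
Cauchy–Schwarz gives $q_i^\top\Sigma_i^{-1}q_i\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$. Bounding the last determinant by its trace gives $2^T\beta^{2n}\le(\beta^2+T)^n$. This contradicts the choice of $T$. ∎

Let $Q\subset[0,1]^n$ be finite and let $r\in Q$.

**Procedure $\mathrm{Refine}(r,Q)$.** Set $q_0=u_0=r$, and let $\pi_0$ be optimal for $u_0$. In step $i=1,2,\dots$, look for $q_i\in\{q/T^2:q\in Q\}$ with
$$h(u_{i-1})+h(q_i)-h(u_{i-1}+q_i)\le(i+1)\eta\qquad\text{and}\qquad\ell_{q_i}(\pi_{i-1})>T^3\eta. \tag{12}$$
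If there is none, return $\pi_{i-1}$. Otherwise set $u_i=u_{i-1}+q_i$, and let $\pi_i$ be optimal for $u_i$.

**Lemma D.2.** *Refine makes fewer than $T$ successful steps. For its output $\pi$ there is a $y\in Y$ such that:*

1. *$\ell_r(y)\le T^2\eta$;*
2. *every $q\in Q$ with $\ell_q(y)\le T^2\eta$ has $\ell_q(\pi)\le T^5\eta$.*

We say that the call is *charged* to $y$, choosing one $y$ if several qualify.

*Proof.* Let $D_i=\sum_{j=0}^ih(q_j)-h(u_i)$. By (12), $D_i\le i(i+3)\eta/2$, which is at most $T^2\eta$ for $i\le T$. For every $p\in\mathcal C$,
$$\sum_{j=0}^i\ell_{q_j}(p)=D_i+\ell_{u_i}(p). \tag{13}$$
In particular $\ell_{q_j}(\pi_i)\le T^2\eta$ for $j\le i\le T$. If $T$ steps succeeded, then $v_i=p^{\pi_i}-p^{\pi_{i-1}}$ and $\beta=T^2\eta$ would contradict Lemma D.1.

Suppose exactly $i<T$ steps succeed. Since $u_i/(i+1)\in[0,1]^n$, some $y\in Y$ has $\ell_{u_i}(y)\le(i+1)\eta$. By (13),
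$$\ell_r(y)\le\tfrac12 i(i+3)\eta+(i+1)\eta\le T^2\eta .$$

For part 2, let $\tilde q=q/T^2$, so that $\ell_{\tilde q}(y)\le\eta$. Then
$$h(u_i)+h(\tilde q)-h(u_i+\tilde q)\le\ell_{u_i}(y)+\ell_{\tilde q}(y)\le(i+2)\eta .$$
So $\tilde q$ meets the first condition of (12) in step $i+1$. It must fail the second, which gives $\ell_q(\pi_i)\le T^5\eta$. ∎

### D.2 Proof of part (a)

Let $L$ be the largest positive integer with
$$\frac{2^{-L}}{10^7n^{12}H^7L^2}\ge T^6\eta .$$
If there is none, then $\alpha(\eta)\eta\ge1$ and any single skill suffices. Otherwise put $\zeta=10nHL2^{-L}$, and note that $\zeta\ge T^6\eta$.

**Phase 1: cover all rewards.** Start with $Q=\emptyset$ and one arbitrary policy in $B$. While Proposition 3.3 returns a reward $r$, add $r$ to $Q$ and then add $\mathrm{Refine}(r,Q)$ to $B$.

Each $y\in Y$ is charged at most $T$ times. Otherwise, let $r_0,\dots,r_T$ and $\pi_0,\dots,\pi_T$ be the rewards and outputs of $T+1$ calls charged to $y$, in order. For $1\le i\le T$ put $v_i=y-p^{\pi_{i-1}}$, and let $\beta=T^5\eta$.

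For $j<i$, Lemma D.2 gives $\ell_{r_j}(y)\le T^2\eta$ and $\ell_{r_j}(\pi_{i-1})\le\beta$. So $|r_j\cdot v_i|\le\beta$. On the other hand, $\pi_{i-1}$ was already in $B$ when $r_i$ was returned. Thus
$$r_i\cdot v_i\ge T^6\eta-T^2\eta\ge(T-1)\beta,$$
contradicting Lemma D.1.

Phase 1 therefore ends after at most $T|Y|$ calls, with $\operatorname{Reg}(B)\le\zeta$.

**Phase 2: reduce to $|Y|$ skills.** The polytopes
$$R_\pi=\{r\in[0,1]^n:\ell_r(\pi)\le\zeta\},\qquad\pi\in B,$$
cover $[0,1]^n$. Each is full-dimensional, since it contains $[0,\min(\zeta,1)]^n$. We can optimize over $R_\pi$ by linear programming. Indeed, $\ell_r(\pi)\le\zeta$ holds exactly when some $V$ satisfies
$$V(s)\ge r(s)/H+\gamma P_{sa}V\ \text{ for all }s,a,\qquad p_0V-p^\pi\cdot r\le\zeta.$$

We use the following theorem of Awerbuch & Kleinberg (2008). Let $R$ be a compact set spanning $\mathbb R^n$. In polynomial time, with $O(n^2\log n)$ linear optimizations over $R$, one can find $b_1,\dots,b_n\in R$ such that every point of $R$ is a linear combination of them with coefficients in $[-2,2]$.

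Apply this to each $R_\pi$, and let $c_\pi$ be the average of the resulting $b_i$. Let $Q'=\{c_\pi:\pi\in B\}$ and start with $\mathcal Z=\emptyset$. While some $c\in Q'$ has $\ell_c(\sigma)>T^5\eta$ for all $\sigma\in\mathcal Z$, add $\mathrm{Refine}(c,Q')$ to $\mathcal Z$. Then output $\mathcal Z$.

No $y$ is charged twice in this phase. If it were, part 1 of Lemma D.2 for the later call and part 2 for the earlier call would show that the later reward was already served within $T^5\eta$. Hence $|\mathcal Z|\le|Y|=N(\eta)$.

To bound the regret, fix $\pi\in B$. Take $\sigma\in\mathcal Z$ with $\ell_{c_\pi}(\sigma)\le T^5\eta\le\zeta$, and let $v=p^\pi-p^\sigma$. Then $c_\pi\cdot v\le\zeta$, so
$$\sum_i\ell_{b_i}(\sigma)=\sum_i\ell_{b_i}(\pi)+n\,c_\pi\cdot v\le2n\zeta .$$
It follows that
$$\sum_i|b_i\cdot v|\le\sum_i\big(\ell_{b_i}(\sigma)+\ell_{b_i}(\pi)\big)\le3n\zeta.$$
Every $r\in R_\pi$ therefore has $\ell_r(\sigma)=\ell_r(\pi)+r\cdot v\le\zeta+6n\zeta$. So $\operatorname{Reg}(\mathcal Z)\le7n\zeta$.

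Maximality of $L$ gives $2^{-L}=O(n^{12}H^7L^2T^6\eta)$, and $L\le\log_2(1/\eta)$. Hence
$$\operatorname{Reg}(\mathcal Z)=O(n^{14}H^8L^3T^6\eta),$$
which is at most $\alpha(\eta)\eta$.

Every reward used is a sum of at most $T+1$ rescaled rewards obtained from basic solutions of linear programs. The coefficients of these programs depend only on the MDP, the parameters and deterministic policies. All bit lengths are thus polynomial, and so is the running time. ∎

### D.3 Proof of part (b)

Run Algorithm 1 until it ends or produces $k+1$ skills. If it ends with at most $k$ skills, return them. Their regret is zero.

Otherwise we have vertices $v_0,\dots,v_k$ and rewards $r_0,\dots,r_k$ that expose them, which we normalize into $[0,1]^n$. These rewards and all vertices of $\mathcal C$ have polynomial bit length. So there is a $g\ge2^{-\mathrm{poly}}$ such that $\ell_{r_i}(v)\ge g$ for every vertex $v\ne v_i$. A point with $\ell_{r_i}<g/2$ puts weight more than $1/2$ on $v_i$ in every decomposition into vertices. It can do so for only one $i$. Hence $\mathrm{opt}_k\ge g/2$.

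Run part (a) for $\eta=1,\frac12,\frac14,\dots$. Declare failure if Phase 1 exceeds $kT$ calls or Phase 2 exceeds $k$ calls. The run with $\eta=1$ succeeds. A failure implies $N(\eta)>k$, that is, $\mathrm{opt}_k>\eta$. A success implies $\mathrm{opt}_k\le\alpha(\eta)\eta$, so the first failure comes after polynomially many runs.

Return the last successful output. Its parameter satisfies
$$\eta/2<\mathrm{opt}_k\le\operatorname{Reg}(\mathcal Z)\le\alpha(\eta)\eta .$$
For $\eta<2\,\mathrm{opt}_k$ we have $\eta\log^9(2n/\eta)=O\big(\mathrm{opt}_k\log^9(2n/\mathrm{opt}_k)\big)$, because $(1+\log t)^9/t$ is bounded on $t\ge1$. Enlarging $C$ finishes the proof. ∎

## E Proof for Corollary 3.4

An empirical distribution from $M$ samples on $n$ points has $\ell_1$ error at least $t$ with probability at most $2^ne^{-Mt^2/2}$ (Weissman et al., 2003). So with probability at least $1-\rho$, every estimated row satisfies $\|\hat P_{sa}-P_{sa}\|_1\le2\eta/H$.

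For every stationary policy, stochastic or not,
$$\hat p^\pi-p^\pi=\gamma\hat p^\pi(\hat P_\pi-P_\pi)G_\pi .$$
Its two state distributions are therefore within total variation $\eta$. The regret of any skill set differs between the two models by at most $2\eta$. In particular $\hat N(3\eta)\le N(\eta)$. Apply Theorem 3.2(a) to the estimated model with parameter $3\eta$. The output has at most $N(\eta)$ skills and true regret at most $3\alpha(3\eta)\eta+2\eta$. ∎

## F Proof for Theorem 3.5

Take a graph with $M$ edges and no isolated nodes, and an integer $b$ with $2\le b<M$. It is NP-hard to decide whether the maximum cut size $b^*$ exceeds $b$ (Garey et al., 1976). Orient the edges, and let $o_{ve}=\pm1$ be the signed incidence of node $v$ with edge $e$.

**The MDP.** The states are an initial root, the nodes of the graph, and two absorbing states $e^\pm$ for each edge. Thus $2M\le n\le5M$. For $z\in[-M,M]^M$, define a distribution on the absorbing states by
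$$\mu_z(e^\pm)=\frac1{2M}\pm\frac{z_e}{2M^2}.$$

The root has $2M$ *direct* actions, with next-state distributions $\mu_{\pm b\mathbf 1_e}$, where $\mathbf 1_e$ is a coordinate vector. It has one more action, which moves to node $v$ with probability $\deg(v)/(2M)$. At node $v$, an action $\sigma_v\in\{\pm1\}$ picks a uniformly random incident edge $e$. It then moves to $e^\pm$ with probability $(1\pm\sigma_vo_{ve}/M)/2$.

A policy that passes through the graph is absorbed according to $\mu_z$ with $z_e=\frac12\sum_{v\in e}\sigma_vo_{ve}$. This *cut vector* has entries in $\{0,\pm1\}$, and its $\ell_1$ norm is the size of the cut.

Let $D$ be the convex hull of the cut vectors and the points $\pm b\mathbf1_e$. Absorption takes at most two steps. So every state distribution is within total variation $2/H$ of the corresponding $\mu_z$ with $z\in D$. Replacing state distributions by these limits changes regrets by at most $4/H$.

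Let $\mathcal Z$ be the set of $2M$ direct skills. They are vertices of $\mathcal C$, because the face with no mass on graph nodes is a cross-polytope with these vertices.

**If $b^*\le b$.** Every cut vector lies in the hull of the points $\pm b\mathbf1_e$. Hence
$$\mathrm{opt}_{2M}\le\operatorname{Reg}(\mathcal Z)\le4/H .$$

**If $b^*\ge b+1$.** Let $z^*$ be a maximum cut vector. Consider the $2M+1$ linear functionals $\pm\mathbf1_e$ and $z^*$. Their maxima over $D$ are $b$ and $b^*$ respectively. Checking the generators of $D$ shows:

- the sum of two distinct functionals of the first kind is at most $\max(b,2)\le2b-1$;
- the sum of $z^*$ and a functional of the first kind is at most $\max(2b,b^*+1)\le b+b^*-1$.

So no point of $D$ is less than $1/2$ from optimal for two of these functionals.

For a functional $\phi$ in this list, set $r(e^\pm)=(1\pm\phi_e)/2$ and $r=0$ elsewhere. Then $r\in[0,1]^n$ and $\mu_z\cdot r=\frac12+\phi\cdot z/(2M^2)$. Any $2M$ skills miss one of the $2M+1$ functionals by at least $1/2$. For $H\ge32M^2$, this gives
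$$\operatorname{Reg}(\mathcal Z)\ge\mathrm{opt}_{2M}\ge\frac1{4M^2}-\frac4H\ge\frac1{8M^2}.$$

The two cases are separated by a factor $H/(32M^2)$. Take $H=M^d$ for a sufficiently large constant $d=d(c)$. The factor then exceeds $n^cH^{1-1/c}$. ∎
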